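\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{palatino}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ck}{\mathsf{CK}}
\newcommand{\wk}{\mathsf{WK}}
\newcommand{\ik}{\mathsf{IK}}
\newcommand{\ipc}{\mathsf{IPC}}
\newcommand{\lc}{\mathsf{LC}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\II}{\mathsf{II}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{The Constructive $\mu$-calculus:\\ Finite Proofs over Kripke-Complete Intermediate Logics and $\Pi^1_2$-Completeness over $\ik$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
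\maketitle

\begin{abstract}
Pacheco gave a complete non-wellfounded proof system for the $\mu$-calculus over the constructive modal logic $\ck$. We show that finite cyclic proofs suffice. This remains true when intuitionistic logic is replaced by any Kripke-complete intermediate logic $L$, with membership in $L$ as a side condition. For geometric frame conditions preserved by disjoint unions, and so for $\ck$ itself, we obtain cut-free labeled cyclic proofs without this side condition. The $\mu$-calculus over a Kripke-complete $L$ is decidable iff $L$ is, and has the finite model property iff $L$ has. Validity of guarded sentences over $\ck$ is \Exp-complete. In contrast, validity over $\ik$-models is $\Pi^1_2$-complete.
\end{abstract}

\section{Introduction}
We strengthen the completeness theorem for the constructive $\mu$-calculus in two ways. We replace infinite proofs by finite ones, and we allow any Kripke-complete intermediate logic as the propositional base. We then derive transfer theorems for decidability and the finite model property. We also show that nothing similar is possible over the intuitionistic modal logic $\ik$.

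Pacheco~\cite{Pac} added fixed-point operators to $\ck$, using the models of Mendler and de Paiva~\cite{MdP}. His main result~\cite[Theorem~5]{Pac} is the soundness and weak completeness of a non-wellfounded system $\mathsf{lab}\mu\ck_\omega$, built on the labeled sequents of Marin \emph{et al.}~\cite{MMS}. Sequents grow along the branches of these proofs, so the theorem gives neither finite proofs nor a decision procedure. He leaves cyclic proofs and decidability for future work. He also adapts the system to $\ik$, and asks whether his systems match their Hilbert-style counterparts.

The closest result on finite proofs is due to Afshari and Grotenhuis~\cite{AG}. They obtain cyclic proofs and decidability for an intuitionistic $\mu$-calculus whose modality is the Lewis arrow, a generalization of $\Box$. Cyclic calculi and \Exp\ bounds are also known for the master modality and for common knowledge~\cite{AGLZ,SFJ,Zen}. In all these works the propositional base is intuitionistic logic $\ipc$.

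We use the proof-search games of Niwi\'nski and Walukiewicz~\cite{NW}. From coalgebraic logic~\cite{CKP,HS} we take the idea of reducing a fixed-point logic to a problem about one layer of modalities. In our setting that problem turns out to be membership in the propositional base.

\subparagraph*{Our contribution}
Let $L$ be a Kripke-complete intermediate logic. We define a cyclic proof system with one rule, whose side condition is that a propositional formula belongs to $L$. A well-named (in particular, guarded) sentence of size $n$ is valid over $L$ iff it has a proof with $2^{O(n^2\log n)}$ vertices (Theorem~\ref{thm:main}). Decidability and the finite model property transfer between $L$ and its $\mu$-calculus. For $\ipc$ and the G\"odel--Dummett logic $\lc$, validity of well-named sentences is \Exp-complete (Theorem~\ref{thm:transfer}).

When the frames are defined by geometric conditions preserved by disjoint unions, we expand these proofs into finite cut-free proofs in a variant of $\mathsf{lab}\mu\ck_\omega$ with weakening (Theorem~\ref{thm:labeled}). All these results hold both with and without fallible worlds.

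Finally, we prove that validity over $\ik$-models is $\Pi^1_2$-complete (Theorem~\ref{thm:ik}). Hence no effective Hilbert-style or cyclic system is complete for them, and neither is any well-founded system with effective $\omega$-rules.

\section{Constructive $\mu$-calculus}
\subsection{Syntax}
Formulas are generated from propositions $P$ and variables $X$ by
\[
\varphi := P\mid X\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid\Diamond\varphi\mid\mu X.\varphi\mid\nu X.\varphi .
\]
We write $\eta$ for $\mu$ or $\nu$. In $\eta X.\psi$, each free occurrence of $X$ in $\psi$ must lie in the antecedent of an even number of implications of $\psi$. A formula is \emph{guarded} if, in each subformula $\eta X.\psi$, these occurrences also lie under a modality of $\psi$. A sentence is \emph{well-named} if it is guarded and binds no variable twice; we then write $\psi_X$ for the body of $\eta X$. This includes the well-named sentences of~\cite{Pac}.

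\subsection{Kripke Semantics}
\begin{definition}
A \emph{$\ck$-model} $M=\tuple{W,W^\bot,\preceq,R,V}$ has a preorder $\preceq$ and a relation $R$ on $W$. The set $W^\bot\subseteq W$ of \emph{fallible} worlds is closed under $\preceq$ and $R$, and each of its members has an $R$-successor. A set is \emph{admissible} if it is $\preceq$-upward closed and contains $W^\bot$. Each $V(P)$ is admissible. A \emph{$\wk$-model}~\cite{Wij} is a $\ck$-model with $W^\bot=\emptyset$.
\end{definition}

We put $\|P\|=V(P)$ and $\|\bot\|=W^\bot$, read $\land,\lor$ as $\cap,\cup$, and let
\begin{itemize}
\item $w\models\psi\to\theta$ iff every $v\succeq w$ satisfying $\psi$ satisfies $\theta$;
\item $w\models\Box\psi$ iff $w\preceq vRu$ implies $u\models\psi$;
\item $w\models\Diamond\psi$ iff every $v\succeq w$ has an $R$-successor satisfying $\psi$.
\end{itemize}
Fixed points are taken in the complete lattice of admissible sets. Thus fallible worlds satisfy all formulas.

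\begin{remark}
The definition printed in~\cite{Pac} does not require fallible worlds to have successors, and takes fixed points among all subsets of $W$. Our conventions ensure that the axiom $\bot\to\varphi$ of $\ck$ is valid. The literal definition is covered too, as it reduces to validity over $\wk$-models. Take a fresh proposition $Q$, replace $\bot$ by $\beta:=\nu Y.(Q\land\Box Y)$, and replace each $P$ by $P\lor\beta$. To convert countermodels, put $V(Q):=W^\bot$ in one direction. In the other, put $W^\bot:=\|\beta\|$ and add this set to each $V(P)$.
\end{remark}

An \emph{intermediate logic} is a consistent extension $L$ of $\ipc$ closed under substitution and modus ponens. It is \emph{Kripke complete} if it is the logic of a class of preorders. The \emph{base} of $M$ is the preorder $\tuple{W\setminus W^\bot,\preceq}$. At an infallible world, a propositional formula has the same truth value in $M$ as in the base. We call $M$ an \emph{$L$-model} if its base validates $L$, and we call $\varphi$ \emph{$L$-valid} if it holds everywhere in all $L$-models. So $\ipc$-validity is validity over $\ck$.

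We treat two cases together. In the \emph{$\ck$ case}, ``model'' means $\ck$-model. In the \emph{$\wk$ case}, it means $\wk$-model.

\begin{proposition}\label{prop:guard}
From any sentence one can compute a well-named sentence equivalent to it in all models.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:guard}.
\end{proof}

\section{Game Semantics}
We recall the evaluation game of~\cite{Pac} in a convenient form. Fix a well-named sentence $\varphi$. A \emph{node} is an occurrence of a subformula in $\varphi$, and $n$ is the number of nodes. A node is \emph{left} if it lies in the antecedent of an odd number of implications, and \emph{right} otherwise. By positivity, the occurrences of $X$ are on the same side as $\psi_X$. The nodes $\Box\psi$ and $\Diamond\psi$ are \emph{modal}, with \emph{body} $\psi$.

Give each variable $X$ a \emph{priority} $\Omega(X)\in\{2,\dots,2n+1\}$. We require that $\Omega(X)>\Omega(Y)$ when $\eta Y$ occurs in $\psi_X$, and that $\Omega(X)$ is even iff $X$ is bound by a right $\nu$ or a left $\mu$. Nodes other than variables have priority $1$.

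Players $\I$ and $\II$ play on a model $M$. The main positions are the pairs $\tuple{w,\psi}$ of a world and a node. If $\psi$ is right, then $\I$ is Verifier and $\II$ is Refuter. If $\psi$ is left, the roles are reversed. If $w$ is fallible, Verifier wins at once. Otherwise:
\begin{itemize}
\item at $P$, Verifier wins iff $w\in V(P)$, and at $\bot$, Refuter wins;
\item at a disjunction Verifier, and at a conjunction Refuter, picks a component;
\item at $\psi\to\theta$, Refuter picks $v\succeq w$, and then Verifier picks $\tuple{v,\psi}$ or $\tuple{v,\theta}$;
\item at $\Box\psi$, Refuter picks $w\preceq vRu$ and moves to $\tuple{u,\psi}$;
\item at $\Diamond\psi$, Refuter moves to an auxiliary position $\tuple{v,\hat\Diamond\psi}$ with $v\succeq w$, and then Verifier moves to some $\tuple{u,\psi}$ with $vRu$;
\item at $\eta X.\psi_X$ and at $X$, the next position is $\tuple{w,\psi_X}$.
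\end{itemize}
A player who cannot move loses. Player $\I$ wins an infinite run iff the highest priority seen infinitely often is even. Note that Verifier can win whenever Refuter picks a fallible world.

\begin{theorem}[{\cite[Theorems 3 and 4]{Pac}}]\label{thm:game}
$M,w\not\models\varphi$ iff $\II$ has a winning strategy from $\tuple{w,\varphi}$. In this case $\II$ has a positional one.
\end{theorem}

Under our conventions this is an instance of the same theorem for the classical $\mu$-calculus~\cite{BW,EJ}. Read $\psi\to\theta$, $\Box\psi$, and $\Diamond\psi$ as $[\preceq](\neg\psi\lor\theta)$, $[\preceq][R]\psi$, and $[\preceq]\tuple{R}\psi$, and add to each subformula a disjunct naming $W^\bot$. The resulting classical sentence has the same extension, and its evaluation game is the one above.

Given a positional winning strategy $\tau$ for $\II$, a \emph{$\tau$-position} is a position occurring in some run that follows $\tau$. If $\tuple{u,\psi}$ is a $\tau$-position and $\psi$ is right, then $u$ is infallible.

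\section{Cyclic proof system}
In this section we define the proof system over $L$ and prove it sound and complete. One inference covers all the reasoning between two modal steps. It hides each modal subformula behind a fresh atom, which records where the subformula came from and which fixed points were unfolded on the way. This lets us use theorems of $L$ without losing track of traces.

\subsection{Basic Definitions}
The \emph{local successors} of $\psi\land\theta$, $\psi\lor\theta$, and $\psi\to\theta$ are $\psi$ and $\theta$. The local successor of $\eta X.\psi_X$ and of $X$ is $\psi_X$. Other nodes have none. A \emph{local path} is a nonempty sequence of nodes in which each node after the first is a local successor of the previous one. Its \emph{weight} is the highest priority on it.

Local paths do not repeat nodes. Indeed, a cycle would contain a step from an occurrence of some $X$ to $\psi_X$. To return to this occurrence, it would have to enter the body of a modal node from outside, which no local step does.

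A \emph{port} is a triple $(\alpha,\delta,k)$ such that $\delta$ is modal and some local path from $\alpha$ to $\delta$ has weight $k$. It is left or right, and a $\Box$-port or a $\Diamond$-port, according to $\delta$. There are $O(n^3)$ ports, and we use them as fresh propositional atoms. For a local path $\pi$ of weight $k$ from $\alpha$ to $\psi$, define a propositional formula $\pi^\flat$ by recursion from longer paths to shorter ones:
\[
\pi^\flat:=\begin{cases}
\psi&\text{if $\psi$ is a proposition or $\bot$;}\\
(\pi\psi_1)^\flat\circ(\pi\psi_2)^\flat&\text{if $\psi=\psi_1\circ\psi_2$ with $\circ\in\{\land,\lor,\to\}$;}\\
(\pi\psi_X)^\flat&\text{if $\psi$ is $\eta X.\psi_X$ or $X$;}\\
(\alpha,\psi,k)&\text{if $\psi$ is modal.}
\end{cases}
\]
In particular, $\alpha^\flat$ is defined for each node $\alpha$. In a propositional Kripke model, $\pi$ is \emph{correct} at $u$ if either $\psi$ is left and $u\models\pi^\flat$, or $\psi$ is right and $u\not\models\pi^\flat$.

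A \emph{sequent} $S$ is a set of nodes. The ports of $S$ are those whose first component is in $S$. A \emph{clause} of $S$ is a formula of one of the following forms, built from ports of $S$, where $B$ is a set of left $\Box$-ports and $l$ is a left $\Diamond$-port:
\begin{itemize}
\item[$(\Box)$] $\bigwedge B\to r$, where $r$ is a right $\Box$-port;
\item[$(\Diamond)$] $\bigwedge B\land l\to r$, where $r$ is a right $\Diamond$-port;
\item[$(\mathsf N)$] $\bigwedge B\land l\to\bot$, in the $\wk$ case only.
\end{itemize}
For a clause $c$, the sequent $S_c$ consists of the bodies of the nodes $\delta$ such that some port $(\alpha,\delta,k)$ occurs in $c$. A set $\K$ of clauses of $S$ is \emph{legal} for $S$ if $L$ contains
\[
\sigma(S,\K):=\bigwedge\K\land\bigwedge_{\alpha\in S\text{ left}}\alpha^\flat\ \to\bigvee_{\alpha\in S\text{ right}}\alpha^\flat .
\]
Our only rule infers $S$ from the premises $S_c$, $c\in\K$, where $\K$ is legal for $S$.

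A \emph{trace} on a sequence of clauses $c_0c_1\dots$ is a sequence of ports $(\alpha_i,\delta_i,k_i)$ of $c_i$ such that $\alpha_0=\varphi$ and $\alpha_{i+1}$ is the body of $\delta_i$. It is \emph{progressing} if $\limsup_i k_i$ is even.

\begin{definition}
An \emph{$L$-proof} of $\varphi$ is a finite rooted graph. Each vertex carries a sequent $S$ and a legal set $\K$. Its outgoing edges are labeled by the clauses $c\in\K$, and the edge labeled $c$ leads to a vertex carrying $S_c$. The root carries $\{\varphi\}$. The labels of each infinite path from the root must have a progressing trace.
\end{definition}

For example, let $\varphi=\nu X.\Box X$ and $\Omega(X)=2$. The clause $\top\to(\varphi,\Box X,1)$ leads from $\{\varphi\}$ to $\{X\}$, and the clause $\top\to(X,\Box X,2)$ leads from $\{X\}$ to itself. This is a proof with two vertices.

Our main theorem follows from Lemmas~\ref{lem:sound}, \ref{lem:prover}, and~\ref{lem:builder}.

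\begin{theorem}\label{thm:main}
Let $L$ be a Kripke-complete intermediate logic and $\varphi$ a well-named sentence with $n$ nodes. In both the $\ck$ and the $\wk$ case, the following are equivalent:
\begin{enumerate}
\item $\varphi$ is $L$-valid;
\item $\varphi$ has an $L$-proof;
\item $\varphi$ has an $L$-proof with $2^{O(n^2\log n)}$ vertices, where the constant does not depend on $L$.
\end{enumerate}
\end{theorem}

\subsection{Soundness}
A winning strategy for $\II$ determines a valuation of the ports, to which we apply the side condition.

\begin{lemma}\label{lem:step}
Let $\tau$ be a positional winning strategy for $\II$ on an $L$-model. Let $x$ be infallible, let $\tuple{x,\alpha}$ be a $\tau$-position for all $\alpha\in S$, and let $\K$ be legal for $S$. Then there are $c\in\K$ and an infallible $y$ with the following property. For each port $(\alpha,\delta,k)$ of $c$, some partial run following $\tau$ leads from $\tuple{x,\alpha}$ to the body of $\delta$ at $y$, and the highest priority before its last position is $k$.
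\end{lemma}
\begin{proof}
Let $\pi$ be a local path from $\alpha\in S$ and let $u$ be infallible. Say that $\pi$ is \emph{visited at $u$} if some partial run from $\tuple{x,\alpha}$ follows $\tau$, passes through exactly the nodes of $\pi$, and ends in a main position at $u$. For a port $m=(\alpha,\delta,k)$, let $U_m$ be the set of worlds at which some local path of weight $k$ from $\alpha$ to $\delta$ is visited.

Interpret propositions on the base by $V$. Make a left port $m$ true exactly on the upward closure of $U_m$. Make a right port $m$ false exactly on the downward closure of $U_m$. This valuation is persistent.

We claim that a path visited at $u$ is correct at $u$, by induction from longer paths to shorter ones. For modal nodes this holds by definition. For $P$ and $\bot$ it holds because $\tau$ is winning. The cases of $\land$, $\lor$, binders, and variables follow directly from the rules of the game. At a left implication, $\I$ can pick any infallible $v\succeq u$. The answer of $\tau$ shows that at $v$ the antecedent of $\pi^\flat$ is false or its consequent is true. At a right implication, $\tau$ picks an infallible $v\succeq u$, and $\I$ can pick either component. So at $v$ the antecedent is true and the consequent is false.

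In particular, each $\alpha\in S$ is correct at $x$. The base validates $\sigma(S,\K)$, so there are $c\in\K$ and an infallible $u\succeq x$ at which the antecedent of $c$ is true and its consequent is false. If $c$ has a right port $r$, choose $u_0\in U_r$ above $u$. Otherwise let $u_0:=u$. For each left port $m$ of $c$, some member of $U_m$ lies below $u_0$. We extend the partial runs witnessing these memberships.
\begin{itemize}
\item[$(\Box)$] For the right box, $\tau$ picks $u_0\preceq vRy$.
\item[$(\Diamond)$] For the right diamond, $\tau$ picks $v\succeq u_0$. Let $\I$ pick the same $v$ for the left diamond, and let $\tau$ answer with $vRy$. Let $\I$ pick this $y$ for the right diamond.
\item[$(\mathsf N)$] Let $\I$ pick $v:=u_0$ for the left diamond, and let $\tau$ answer with $vRy$.
\end{itemize}
In each case $\I$ can move through $v$ to $y$ for every left box of $c$. In the first two cases $y$ is infallible because a right node is reached there. In the third case there are no fallible worlds.
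\end{proof}

\begin{lemma}\label{lem:sound}
If $\varphi$ has an $L$-proof, then it is $L$-valid.
\end{lemma}
\begin{proof}
Suppose $\varphi$ fails at a world $w$ of an $L$-model. Then $w$ is infallible, and Theorem~\ref{thm:game} gives a strategy $\tau$. Starting at $w$ and at the root of the proof, apply Lemma~\ref{lem:step} repeatedly. This gives an infinite path through the proof. For any trace on it, the corresponding partial runs concatenate to an infinite run following $\tau$. Since $\II$ wins this run, the trace is not progressing. This contradicts the definition of a proof.
\end{proof}

\subsection{Completeness}
A nondeterministic B\"uchi automaton with $O(n^2)$ states recognizes the sequences of clauses that have a progressing trace. It guesses the trace, an even $k$, and a point after which no weight exceeds $k$, and it checks that $k$ recurs. A B\"uchi automaton with $s$ states can be converted into a deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities~\cite{Pit}. Let $\mathcal A$ be the result, with initial state $d_0$.

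The \emph{search game} has positions $p=(S,d)$, where $d$ is a state of $\mathcal A$. It starts at $p_0=(\{\varphi\},d_0)$. At $p$, Prover picks a legal set $\K$ for $S$, and Builder picks $c\in\K$. The next position $p\cdot c$ consists of $S_c$ and the $c$-successor of $d$. A player who cannot move loses. Prover wins an infinite play iff $\mathcal A$ accepts its sequence of clauses. This is a finite parity game, so every position is won by one of the players, and each player has a single positional strategy that wins from all their winning positions~\cite{EJ}.

\begin{lemma}\label{lem:prover}
If Prover wins from $p_0$, then $\varphi$ has an $L$-proof with $2^{O(n^2\log n)}$ vertices.
\end{lemma}
\begin{proof}
Take the positions $(S,d)$ reachable under a positional winning strategy, together with the sets $\K$ it picks. There are $2^n$ sequents and $2^{O(n^2\log n)}$ states.
\end{proof}

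For a preorder $F$ and a nonempty set $J$, order $F\times J$ by its first coordinate. The preorders $F$ and $F\times J$ validate the same propositional formulas.

\begin{lemma}\label{lem:builder}
Let $L$ be the logic of a class $\F$ of preorders. If Builder wins from $p_0$, then $\varphi$ fails in an $L$-model with at most one fallible world. Its base is a disjoint union of $2^{O(n^2\log n)}$ preorders $F\times J$, with $F\in\F$ and $|J|=O(n^3)$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of positions won by Builder, and fix a positional winning strategy on $Z$. For $p=(S,d)\in Z$, let $\mathcal U_p$ be the set of clauses with which the strategy answers some legal move at $p$. Then $p\cdot c\in Z$ for all $c\in\mathcal U_p$.

Let $\K_p$ consist of the other clauses of $S$. This set is not legal, since the answer to it would lie in $\K_p\cap\mathcal U_p$. So $\sigma(S,\K_p)\notin L$. Hence there are $F_p\in\F$, a valuation on it, and a point $x_p$ at which $\bigwedge\K_p$ holds and every $\alpha\in S$ is correct. By persistence,
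\begin{equation}\label{eq:U}
\text{every clause of $S$ that fails at some $u\succeq x_p$ belongs to $\mathcal U_p$.}
\end{equation}

\emph{The model.} As in the canonical models of~\cite{MdP,Wij}, we refute diamonds at separate copies of a point. Let $J$ consist of a symbol $\star$ and all right $\Diamond$-ports. The base is the disjoint union of the $F_p\times J$ for $p\in Z$, so it validates $L$. Write its worlds as $(p,u,j)$, and put $w_p:=(p,x_p,\star)$. A proposition holds at $(p,u,j)$ iff it holds at $u$. In the $\ck$ case, add a fallible world $\infty$ with $\infty R\infty$, incomparable with all other worlds.

If $u\not\succeq x_p$, then $(p,u,j)$ has no $R$-successors. Suppose $u\succeq x_p$. Let $B_u$ be the set of left $\Box$-ports of $S$ true at $u$, and let $l$ range over the left $\Diamond$-ports of $S$ true at $u$.
\begin{itemize}
\item If $j$ is a port of $S$ that is false at $u$, the successors of $(p,u,j)$ are the worlds $w_{p\cdot c}$ with $c=(\bigwedge B_u\land l\to j)$.
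\item Otherwise, they are the worlds $w_{p\cdot c}$ with $c=(\bigwedge B_u\to r)$, where $r$ is a right $\Box$-port of $S$ false at $u$. In the $\ck$ case we add $\infty$ to these. In the $\wk$ case we add the worlds $w_{p\cdot c}$ with $c=(\bigwedge B_u\land l\to\bot)$.
\end{itemize}
All these clauses fail at $u$, so they lie in $\mathcal U_p$ by~\eqref{eq:U}.

\emph{The strategy.} We show that $\II$ wins from $\tuple{w_{p_0},\varphi}$. A run is divided into rounds. Each round begins at some $\tuple{w_p,\alpha}$ with $p=(S,d)\in Z$ and $\alpha\in S$. During the round, $\II$ keeps the following invariant: the current world is $(p,u,j)$ with $u\succeq x_p$, and the local path $\pi$ traversed in this round is correct at $u$.

The invariant holds at the start of a round. By the propositional truth conditions in $F_p$, player $\II$ can keep it at $\land$, $\lor$, $\to$, binders, and variables. If $P$ or $\bot$ is reached, it shows that $\II$ wins. Otherwise the round reaches a modal node $\delta$. Let $m:=\pi^\flat$.
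\begin{itemize}
\item At a left box, $\I$ moves to a successor of some $(p,u',j')$ with $u'\succeq u$. Since $m\in B_{u'}$, this successor is $\infty$ or some $w_{p\cdot c}$ with $m$ in $c$.
\item At a left diamond, $\I$ picks some $(p,u',j')$ with $u'\succeq u$. Since $m$ is true at $u'$, player $\II$ can move to $\infty$ or to some $w_{p\cdot c}$ with $m$ in $c$.
\item At a right box, $\II$ moves through $(p,u,\star)$ to $w_{p\cdot c}$, where $c=(\bigwedge B_u\to m)$.
\item At a right diamond, $\II$ picks $(p,u,m)$. Each successor of this world is some $w_{p\cdot c}$ with $m$ in $c$.
\end{itemize}
The world $\infty$ is entered only at a left node, where $\II$ is Verifier and wins. In all other cases, either $\I$ cannot move or a new round begins at $w_{p\cdot c}$ with the body of $\delta$, which belongs to $S_c$.

So $\II$ wins all finite runs. An infinite run has infinitely many rounds. Their clauses form a play of the search game that follows Builder's strategy, and their ports form a trace on it. This trace is not progressing, so $\II$ wins the run. By Theorem~\ref{thm:game}, $\varphi$ fails at $w_{p_0}$.
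\end{proof}

\subsection{Decidability and Finite Models}
\begin{theorem}\label{thm:transfer}
Let $L$ be a Kripke-complete intermediate logic. In both the $\ck$ and the $\wk$ case:
\begin{enumerate}
\item Every sentence that is not $L$-valid fails in a finite $L$-model iff $L$ has the finite model property.
\item $L$-validity is decidable iff $L$ is decidable. For well-named sentences, it is decidable in exponential time with an oracle for $L$.
\item $L$-validity of well-named sentences is \Exp-hard. It is \Exp-complete for $L=\ipc$ and $L=\lc$. For $\ipc$, countermodels with $2^{O(n^3)}$ worlds suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
A propositional formula is $L$-valid iff it belongs to $L$, and the base of a countermodel refutes it. This gives the left-to-right directions of (1) and (2). For the converses, Proposition~\ref{prop:guard} lets us assume that $\varphi$ is well-named. For (1), Builder wins the search game of an invalid sentence by Lemmas~\ref{lem:sound} and~\ref{lem:prover}. Apply Lemma~\ref{lem:builder} to the class of finite preorders validating $L$.

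For (2), note that a set of clauses of $S$ containing a legal set is legal. So Prover can force the next position into a set $Y$ exactly from the positions in
\[
\mathrm{Pre}(Y):=\{p=(S,d)\mid\sigma(S,\{c\text{ a clause of }S\mid p\cdot c\in Y\})\in L\}.
\]
Let $D_i$ be the set of positions whose state has priority $i$, where $i\le h=O(n^2)$. By the fixed-point formula for parity games~\cite{EJ}, Prover wins exactly on
\[
\eta_hY_h\dots\eta_0Y_0.\ \bigcup_{i\le h}\bigl(D_i\cap\mathrm{Pre}(Y_i)\bigr),
\]
where $\eta_i$ is $\nu$ for even $i$ and $\mu$ for odd $i$. Computing this set by iteration takes $2^{O(n^4\log n)}$ steps and queries to $L$. Each query has size $2^{O(n^3)}$.

For (3), see Appendix~\ref{app:exp}.
\end{proof}

\section{Labeled cyclic proofs}
We now remove the side condition for logics given by geometric frame conditions. A \emph{geometric condition} is a sentence $\forall\bar x\,(A\to\bigvee_{i\le k}\exists\bar y_i\,A_i)$, where $A$ and the $A_i$ are conjunctions of atoms $x\preceq y$. Examples are local linearity, local directedness, and bounded depth. Fix a set $\Theta$ of such conditions. The choice $\Theta=\emptyset$ gives $\ck$ itself.

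A \emph{labeled sequent} is a finite set of statements $x\preceq y$, $xRy$, $x:\psi$ for nodes $\psi$, and $x:\hat\Diamond\psi$ for right nodes $\Diamond\psi$. The side of a node tells on which side of the turnstile it would be written. Write $x\sqsubseteq y$ if zero or more $\preceq$-statements lead from $x$ to $y$. A sequent is an \emph{axiom} if it contains a left $x:\bot$, or a left $x:P$ and a right $y:P$ with $x\sqsubseteq y$. In the rules below, primed labels are fresh and $\mid$ separates premises.
\[
\begin{array}{l|l|l}
\text{Rule}&\text{The conclusion contains}&\text{The premises add}\\\hline
\land\mathrm l,\ \lor\mathrm r&x:\psi\circ\theta&x:\psi,\ x:\theta\\
\lor\mathrm l,\ \land\mathrm r&x:\psi\circ\theta&x:\psi\ \mid\ x:\theta\\
{\to}\mathrm l&x:\psi\to\theta,\ x\sqsubseteq y&y:\psi\ \mid\ y:\theta\\
{\to}\mathrm r&x:\psi\to\theta&x\preceq y',\ y':\psi,\ y':\theta\\
\Box\mathrm l&x:\Box\psi,\ x\sqsubseteq y,\ yRz&z:\psi\\
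\Box\mathrm r&x:\Box\psi&x\preceq y',\ y'Rz',\ z':\psi\\
\Diamond\mathrm l&x:\Diamond\chi,\ x\sqsubseteq y,\ y:\hat\Diamond\psi&yRz',\ z':\chi,\ z':\psi\\
\Diamond\mathrm r&x:\Diamond\psi&x\preceq y',\ y':\hat\Diamond\psi\\
\mathsf{fix}&x:\eta X.\psi_X\text{ or }x:X&x:\psi_X\\
\mathsf N\ (\wk\text{ only})&\text{a left }x:\Diamond\chi,\ x\sqsubseteq y&yRz',\ z':\chi
\end{array}
\]
As in~\cite{DN}, each condition in $\Theta$ gives a rule. It applies when labels $\bar x$ satisfy $A$ with respect to $\sqsubseteq$, and its $i$th premise adds $A_i$ with fresh labels for $\bar y_i$. The premise of \emph{weakening} is obtained by deleting statements and renaming labels injectively.

Apart from weakening, there are two main changes from $\mathsf{lab}\mu\ck_\omega$. Persistence is built into the left rules. Also, $\Diamond$l is merged with the rule for $\hat\Diamond$, so that labels can always denote infallible worlds.

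A \emph{labeled trace} along a path starts at the root. At each inference it either keeps its labeled formula, up to renaming, or passes from a formula the rule decomposes to a component added for it. It is \emph{progressing} if it is decomposed infinitely often and the highest priority decomposed infinitely often is even. A \emph{labeled cyclic proof} of $\varphi$ is a finite graph of axioms and inferences with root $\{x_0:\varphi\}$, in which each infinite path from the root has a progressing labeled trace.

\begin{theorem}\label{thm:labeled}
Suppose the class $\F$ of nonempty preorders satisfying $\Theta$ is nonempty and closed under finite disjoint unions. Then a well-named sentence has a labeled cyclic proof iff it holds in all models with base in $\F$.
\end{theorem}
\begin{proof}
For soundness we follow~\cite[Lemma~6]{Pac}. Let $\tau$ be a positional winning strategy for $\II$ on a countermodel with base in $\F$. We walk through the proof and interpret the labels of the current sequent by infallible worlds. We ensure that its relational statements are true and that its labeled formulas are $\tau$-positions.

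Each rule in the table describes moves of the game. We let $\I$ make the moves the rule prescribes, while $\tau$ selects the premise and the values of the fresh labels. In $\Diamond$l, player $\I$ picks $y$ for $\Diamond\chi$, the strategy $\tau$ picks $z'$, and $\I$ copies this choice for $\hat\Diamond\psi$. Except in $\mathsf N$, each fresh world is picked by $\II$ as Refuter or carries a right node, so it is infallible. For a rule from $\Theta$, the base supplies a premise and witnesses. For weakening, we restrict and rename the interpretation. As $\tau$ is winning, we never reach an axiom. Each trace that is decomposed infinitely often gives a run following $\tau$, so it is not progressing. This is a contradiction.

For completeness, let $L$ be the logic of $\F$. Geometric conditions do not mention equality, so $\F$ is closed under $F\mapsto F\times J$. Hence the model of Lemma~\ref{lem:builder} has its base in $\F$. So if $\varphi$ holds in all models with base in $\F$, Prover wins and $\varphi$ has an $L$-proof. We expand each of its vertices $(S,\K)$ into a finite derivation.

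Start from $\{x_0:\alpha\mid\alpha\in S\}$. Apply the propositional rules, $\mathsf{fix}$, and the rules from $\Theta$ fairly, so that on each branch every applicable instance is eventually treated. For bookkeeping, write $y:\pi$ in place of $y:\psi$, where $\pi$ is the local path that produced $\psi$, and treat different paths separately. A port $(\alpha,\delta,k)$ \emph{occurs at} $y$ if $y:\pi$ is present for some $\pi$ of weight $k$ from $\alpha$ to $\delta$. Stop a branch when it reaches an axiom. Stop it also when there are $c\in\K$ and a label $y$ such that each left port of $c$ occurs at some $x\sqsubseteq y$, and the right port of $c$, if any, occurs at $y$.

Suppose some maximal branch is never stopped. By fairness, its labels ordered by $\sqsubseteq$ form a member of $\F$. Make a proposition or a left port true at $y$ iff it occurs on the left at some $x\sqsubseteq y$. Make a right port false at $y$ iff it occurs at some $z\sqsupseteq y$. By induction from longer paths to shorter ones, $\pi$ is correct at $y$ whenever $y:\pi$ is on the branch. The cases of $P$ and $\bot$ use the absence of axioms, and the compound cases use fairness. Moreover, every $c\in\K$ holds everywhere, since a failure would have stopped the branch at a finite stage. So $\sigma(S,\K)$ fails at $x_0$, contradicting legality.

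By K\"onig's lemma the derivation is finite. At a leaf stopped by $c$ and $y$, apply $\Box$r, or $\Diamond$r followed by $\Diamond$l, or $\mathsf N$, according to the form of $c$. This creates an $R$-successor $z$ of some label $\sqsupseteq y$. Apply $\Box$l for each left box of $c$. Then weaken to $\{x_0:\beta\mid\beta\in S_c\}$, renaming $z$ to $x_0$. For each port $(\alpha,\delta,k)$ of $c$, a segment of a labeled trace leads from $\alpha$ to the body of $\delta$, and the highest priority it decomposes is $k$. Erasing the bookkeeping preserves the inferences and these segments.

Join the derivations along the edges of the $L$-proof. An infinite path in the resulting finite graph determines an infinite path in the $L$-proof. A progressing trace on the latter lifts to a progressing labeled trace on the former.
\end{proof}

\section{The $\mu$-calculus over $\ik$}
The conditions considered so far restrict $\preceq$ alone. The situation changes when they link $\preceq$ to $R$. An \emph{$\ik$-model} is a $\wk$-model with two further properties:
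\begin{itemize}
\item \emph{forward confluence}: if $w\preceq w'$ and $wRv$, then $w'Rv'$ for some $v'\succeq v$;
\item \emph{backward confluence}: if $wRv\preceq v'$, then $w'Rv'$ for some $w'\succeq w$.
\end{itemize}

\begin{theorem}\label{thm:ik}
The set of well-named sentences valid in all $\ik$-models is $\Pi^1_2$-complete under many-one reductions.
\end{theorem}

So this set is not $\Sigma^1_2$. The theorems of a system of finite, effectively checkable proofs form a $\Sigma^0_1$ set, and those of a well-founded system with effective $\omega$-rules form a $\Pi^1_1$ set. No such system is sound and complete for $\ik$-models. This applies to the Hilbert-style system for $\ik$ asked about in~\cite{Pac}.

For the lower bound we store numbers as Rieger--Nishimura formulas, which confluence lets us carry along $R$. Coding register machines by intuitionistic formulas is a standard technique; see~\cite{CZ}.

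\begin{proof}
\emph{Upper bound.} Suppose $\varphi$ fails at $w$ in an $\ik$-model $M$, and let $\tau$ be a positional winning strategy for $\II$. A countable elementary substructure of $(M,\tau)$ containing $w$ is an $\ik$-model closed under $\tau$, and $\tau$ still wins there. So $\varphi$ is invalid iff there are a countable $\ik$-model, a world, and a positional strategy for $\II$ such that $\II$ wins every run following it. Winning a given run is arithmetical, so this statement is $\Sigma^1_2$.

\emph{Machines.} We use register machines with an oracle $O\subseteq\omega$. The registers $r_i$ start at $0$, and the initial instruction is $\ell_0$. An instruction $\ell$ is one of the following:
\begin{itemize}
\item an assignment $r_i:=r_i+1$ or $r_i:=0$, followed by $\ell'$;
\item a test $r_i=r_j$ or $r_i\in O$, followed by $\ell'$ if it succeeds and by $\ell''$ if it fails;
\item a nondeterministic choice between $\ell'$ and $\ell''$;
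\item a halt.
\end{itemize}
Copying and decrementing can be done by counting up, so these machines can compute all $O$-computable functions.

Let $E\subseteq\omega$ be $\Sigma^1_2$. By Kleene's normal form~\cite{Rog}, there is a decidable $H$ such that
\[
e\in E\iff\exists O\subseteq\omega\ \forall g\in\omega^\omega\ \exists m\ H(e,O{\restriction}m,g{\restriction}m).
\]
Given $e$, build a machine that does the following for $m=0,1,\dots$. It halts if $H(e,O{\restriction}m,g{\restriction}m)$ holds. Otherwise it passes through a marked instruction $f$ and guesses $g(m)$ in a loop that avoids $f$. Then
\begin{equation}\label{eq:E}
e\in E\iff\text{for some $O$, no computation visits $f$ infinitely often.}
\end{equation}

\emph{The sentence.} We use propositions $p,q,z$, two propositions $a_i,b_i$ for each register, and a proposition $s_\ell$ for each instruction. Put
\[
A_0:=\bot,\quad B_0:=p,\quad A_{m+1}:=A_m\lor B_m,\quad B_{m+1}:=B_m\to A_m .
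\]
Abbreviate $(\psi\to\Box P)\land(\Diamond P\to\psi)$ by $\psi\rightsquigarrow P$. By forward confluence, $\Diamond P$ holds at any world with an $R$-successor satisfying $P$. Hence
\begin{equation}\label{eq:copy}
\text{if $w\models\psi\rightsquigarrow P$ and $w\preceq w'Rv'$, then $w'\models\psi$ iff $v'\models P$.}
\end{equation}
Let $\Gamma$ be the conjunction of the following formulas.
\begin{itemize}
\item[(a)] $p\rightsquigarrow p$, $q\rightsquigarrow q$, and $z\rightsquigarrow z$.
\item[(b)] $(b_i\to a_i)\to z$, for each $i$.
\item[(c)] $s_\ell\to(\alpha\rightsquigarrow a_i)\land(\beta\rightsquigarrow b_i)$, for each non-halting $\ell$ and each $i$. Here $(\alpha,\beta)$ is $(a_i\lor b_i,\ b_i\to a_i)$ if $\ell$ increments $r_i$, is $(\bot,p)$ if $\ell$ resets $r_i$, and is $(a_i,b_i)$ otherwise.
\item[(d)] $s_\ell\to\Diamond s_{\ell'}$ for each assignment, $s_\ell\to\Diamond s_{\ell'}\land\Diamond s_{\ell''}$ for each choice, and
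\[
s_\ell\to(\theta\land\Diamond s_{\ell'})\lor((\theta\to z)\land\Diamond s_{\ell''})
\]
for each test. Here $\theta$ is $a_i\leftrightarrow a_j$ for the test $r_i=r_j$, and $b_i\to(a_i\lor q)$ for the test $r_i\in O$.
\end{itemize}
Define
\begin{align*}
\mathrm{Init}&:=s_{\ell_0}\land\textstyle\bigwedge_i(\neg a_i\land(b_i\leftrightarrow p)),\\
\mathrm{Fin}&:=\mu X.\nu Y.((s_f\to\Box X)\land\Box Y),\\
\varphi_e&:=\bigl(\mathrm{Init}\land\mathrm{Fin}\land\nu Z.(\Gamma\land\Box Z)\bigr)\to z .
\end{align*}
It remains to show that $\varphi_e$ fails in some $\ik$-model iff $e\in E$.

\emph{From a countermodel to an oracle.} Let $w_0$ satisfy the antecedent of $\varphi_e$ but not $z$. After passing to the submodel generated by $w_0$, the formula $\Gamma$ holds everywhere. The two confluence properties say that $R$ is a bisimulation with respect to $\preceq$, and by (a) it respects $p,q,z$. So $R$-related worlds satisfy the same propositional formulas in $p,q,z$. Put
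\[
O:=\{m\mid w_0\models B_m\to(A_m\lor q)\}.
\]
Say that $w$ \emph{represents} a configuration $(\ell,\bar m)$ if $w$ is $R$-reachable from $w_0$ and satisfies $s_\ell$, $a_i\leftrightarrow A_{m_i}$, and $b_i\leftrightarrow B_{m_i}$ for all $i$. The world $w_0$ represents the initial configuration.

Suppose $w$ represents $(\ell,\bar m)$, and let $(\ell^*,\bar m^*)$ be a possible next configuration under $O$. Since $w\not\models z$, item (b) gives $w\not\models B_{m_i}\to A_{m_i}$ for all $i$. If $m_i<m_j$, then $B_{m_i}\to A_{m_j}$ is a theorem of $\ipc$, so $w\not\models A_{m_j}\to A_{m_i}$. Hence $w\models a_i\leftrightarrow a_j$ iff $m_i=m_j$. Also, $w\models b_i\to(a_i\lor q)$ iff $m_i\in O$. So a test succeeds iff its formula $\theta$ holds at $w$, and in that case $\theta\to z$ fails at $w$. Thus (d) gives a world $v$ with $wRv$ and $v\models s_{\ell^*}$.

For any $v'\succeq v$, backward confluence gives $w'\succeq w$ with $w'Rv'$. By (c) and~\eqref{eq:copy},
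\[
v'\models a_i\iff w'\models\alpha\iff w'\models A_{m_i^*}\iff v'\models A_{m_i^*},
\]
and likewise for $b_i$ and $B_{m_i^*}$. So $v$ represents $(\ell^*,\bar m^*)$.

Every computation is therefore represented along an $R$-path from $w_0$. The formula $\mathrm{Fin}$ holds along such a path. Consider the least ordinal $\kappa$ such that the current world lies in the $(\kappa+1)$th approximant of $\mathrm{Fin}$. This ordinal never increases, and it decreases after each world satisfying $s_f$. So no computation visits $f$ infinitely often, and $e\in E$ by~\eqref{eq:E}.

\emph{From an oracle to a countermodel.} Let $O$ be as in~\eqref{eq:E}. Order $\omega$ by putting $m\preceq m'$ iff $m'=m$ or $m'\le m-2$. For each $m\notin O$, add a point $m^\circ$ whose strict successors are the points $\succeq m$. Add a least point $\rho$, and call the resulting poset $F$. Write $|m|=|m^\circ|=m$. Let $p$ hold where $|u|=0$, let $q$ hold exactly on $\omega$, and let $z$ hold everywhere except at $\rho$.

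By induction on $m$, both $A_m$ and $B_m$ fail at $\rho$, and for $u\ne\rho$,
\[
u\models A_m\iff|u|<m,\qquad u\models B_m\iff|u|=m\text{ or }|u|\le m-2 .
\]
For the induction step, note that $B_m$ holds and $A_m$ fails exactly where $|u|=m$. It follows that at $\rho$ the formula $B_m\to A_m$ fails, $A_m\leftrightarrow A_{m'}$ holds iff $m=m'$, and $B_m\to(A_m\lor q)$ holds iff $m\in O$.

Let $T$ be the tree of finite partial computations under $O$, with root $t_0$. On $F\times T$, put $(u,t)\preceq(u',t)$ when $u\preceq u'$, and $(u,t)R(u,t')$ when $t'$ is a child of $t$. Both confluence properties hold. Interpret $p,q,z$ by the first coordinate. If $t$ ends in $(\ell,\bar m)$, then on $F\times\{t\}$ make $s_\ell$ the only true instruction proposition, and interpret $a_i,b_i$ as $A_{m_i},B_{m_i}$.

Items (a) and (c) hold by construction. Items (b) and (d) hold at each $(\rho,t)$ by the three facts about $\rho$, since $z$ fails only at $\rho$. By persistence, $\Gamma$ holds everywhere. Also, $\mathrm{Init}$ holds at $(\rho,t_0)$.

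To verify $\mathrm{Fin}$, let $T_t$ be the subtree rooted at $t$. Write $t'\lhd t$ if $t'$ is a child of a member of $T_t$ that ends in $f$. By the choice of $O$, the relation $\lhd$ is well-founded. Suppose $\mathrm{Fin}$ holds on $F\times\{t'\}$ for all $t'\lhd t$. Then $F\times T_t$ is a post-fixed point of $Y\mapsto(s_f\to\Box\mathrm{Fin})\land\Box Y$, so $\mathrm{Fin}$ holds on it. By induction, $\mathrm{Fin}$ holds everywhere. Hence $\varphi_e$ fails at $(\rho,t_0)$.
\end{proof}

\section{Future Work}
Our finite proofs rely on a global trace condition. For which intermediate logics $L$ can they be converted into derivations that use only the fixed-point axioms and induction rules?

The lower bound in Theorem~\ref{thm:ik} needs infinitely many inequivalent formulas in finitely many propositions. These do not exist over $\lc$, so the proof does not apply to the locally linear $\ik$-models studied in~\cite{Pac}. Is validity over these models also $\Pi^1_2$-complete?

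\appendix
\section{Proof of Proposition~\ref{prop:guard}}\label{app:guard}
As in~\cite{AG}, we use Ruitenburg's theorem~\cite{Rui}: for every propositional formula $\theta(Y)$, possibly with parameters, there is $m$ such that $\ipc$ proves $\theta^{m+2}(Y)\leftrightarrow\theta^m(Y)$. Such an $m$ can be found by search. If $Y$ is positive, the iterates $\theta^i(\bot)$ increase and the iterates $\theta^i(\top)$ decrease. So $\mu Y.\theta\equiv\theta^m(\bot)$ and $\nu Y.\theta\equiv\theta^m(\top)$.

By induction, it suffices to treat $\eta X.\psi$ with $\psi$ guarded. Unfold the fixed points of $\psi$ that are not under a modality, from the inside out. As $\psi$ is guarded, all binders of the resulting formula are under modalities. Replace the occurrences of $X$ outside modalities by a fresh $Y$, and call the result $\theta(Y)$. Then $\eta X.\psi\equiv\eta X.\eta Y.\theta(Y)$.

Regard the maximal modal subformulas of $\theta$ as parameters, and eliminate $\eta Y$ as above. This preserves polarities and leaves $X$ only under modalities. Finally, rename the bound variables apart.

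\section{Proof of Theorem~\ref{thm:transfer}(3)}\label{app:exp}
For the upper bounds, it suffices to answer each query $\sigma(S,\K)\in L$ in time exponential in a polynomial in $n$.

Let $L=\ipc$, and let $\Sigma$ be the set of all formulas $\pi^\flat$. This set is closed under subformulas. It has $O(n^3)$ members, since $\pi^\flat$ depends only on the endpoints and the weight of $\pi$. A \emph{type} is a set $t\subseteq\Sigma$ that omits $\bot$, respects the truth tables of $\land$ and $\lor$, is closed under modus ponens, and satisfies the clauses in $\K$ classically. Repeatedly delete any type $t$ for which some $a\to b\in\Sigma\setminus t$ has no remaining type $t'\supseteq t$ with $a\in t'$ and $b\notin t'$.

The surviving types, ordered by inclusion, form a Kripke model of $\K$. By induction on formulas, each of them satisfies exactly its own members of $\Sigma$. Conversely, a type realized in a model where $\K$ holds everywhere is never deleted. So $\sigma(S,\K)\notin\ipc$ iff some surviving type contains $\alpha^\flat$ for all left $\alpha\in S$ and for no right $\alpha\in S$. This test takes time $2^{O(n^3)}$. Using these models as the $F_p$ in Lemma~\ref{lem:builder} gives the bound on countermodels.

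Let $L=\lc$, the logic of linear orders. A query has $s=O(n^3)$ atoms. In a linear model, identifying points with the same atoms preserves truth and leaves a chain of at most $s+1$ points. We can check all such chains in exponential time.

For hardness, we reduce from global consequence in the classical modal logic $\mathsf K$, which is \Exp-complete~\cite{Spa}. Let $\gamma$ and $\psi$ be built from propositions, $\bot$, $\to$, and $\Box$. Let $D$ be the conjunction of $\theta\lor\neg\theta$ over their subformulas $\theta$, and put $G:=\nu X.(\gamma\land D\land\Box X)$. We claim that $\psi$ is a global consequence of $\gamma$ iff $G\to\psi$ is $L$-valid.

A classical countermodel, with equality as $\preceq$, is an $L$-model refuting $G\to\psi$. Conversely, suppose a world of an $L$-model satisfies $G$ but not $\psi$. Form a classical model from the infallible worlds satisfying $G$, with the composition of $\preceq$ and $R$ as its relation. This set of worlds contains all infallible successors of its members. By induction, the subformulas of $\gamma$ and $\psi$ keep their truth values; the case of implication uses $D$. So $\gamma$ holds everywhere in the classical model, and $\psi$ fails somewhere.

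\end{document}
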